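# Antipodal Encoders for Policy Contrastive Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Contrastive Imitation Learning (PCIL) rewards an agent for its cosine similarity to the expert in a learned spherical representation. Its main theorem places the largest expert–agent reward gap between $0.25$ and $2$ times the total variation divergence. The published argument rotates the representation, passes to a constrained scalar problem, and tunes a test function in each of two cases. We give a proof of a few lines that needs none of these steps. We cut the region that the agent over-visits into four pieces, send the best piece to one pole of the sphere, and send everything else to the opposite pole. This yields the stated constants in every embedding dimension. It also exhibits an encoder meeting the lower bound, which the published argument does not do. Examples show that both constants are optimal and that the theorem does not extend to arbitrary discrete experts.

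## 1. Introduction

Many imitation learning algorithms are justified by distribution matching. An adversary chooses a reward that separates the expert from the agent, and one proves that the best separation is a divergence between their visitation distributions (Ho & Ermon, 2016). For PCIL, this guarantee is Theorem 1 of Huang et al. (2023), which compares the best separation with total variation (TV).

However, the classical witness for TV, a function equal to $-1$ where the agent's density exceeds the expert's and $+1$ elsewhere, does not suffice here. The PCIL reward is scaled by the expert's mean embedding, and for this witness the mean can vanish or point the wrong way. Huang et al. handle the scale factor through a change of coordinates, an auxiliary optimization problem and a case analysis.

In this paper, we keep the classical witness and shrink the set on which it equals $-1$. By the pigeonhole principle, some set carries at least a quarter of the TV divergence and at most a quarter of the expert's mass. Flipping the sign on that set alone gives the lower bound.

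We make two contributions. (1) We prove the theorem, with its original constants, from the pigeonhole principle and the Cauchy–Schwarz and triangle inequalities. The whole proof is Appendix A, and it uses only the definitions in Section 2. (2) We show that the constants are optimal, and we examine the role of each assumption.

## 2. Preliminaries

### 2.1. Notations

Let $\mathcal X\subseteq\mathbb R^n$ be the Borel set of state-action pairs. We work in the continuous setting of Huang et al. (2023), where the expert and the agent have visitation densities $\rho^E$ and $\rho^\pi$. We write $\mu^E(B)=\int_B\rho^E(x)\,dx$ and $\mu^\pi(B)=\int_B\rho^\pi(x)\,dx$, and call $\mu^\pi(B)-\mu^E(B)$ the *excess* of a measurable set $B$. The TV divergence is

$$
D_{TV}(\rho^E\|\rho^\pi)=\frac12\int_{\mathcal X}|\rho^E(x)-\rho^\pi(x)|\,dx .
$$

Section 4.2 treats general measurable spaces.

### 2.2. Policy Contrastive Imitation Learning

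Fix a dimension $d\ge1$. An *encoder* is a measurable map $\Phi:\mathcal X\to\mathbb R^d$ with $\|\Phi(x)\|=1$ for all $x$. No network architecture is imposed, as in the original analysis, which tests with step functions. Each encoder has mean embeddings and a reward,

$$
m_E=\mathbb E_{\rho^E}\Phi,\qquad m_\pi=\mathbb E_{\rho^\pi}\Phi,\qquad r_\Phi(x)=m_E^T\Phi(x).
$$

Its reward gap is

$$
G(\Phi)=\mathbb E_{\rho^E}r_\Phi-\mathbb E_{\rho^\pi}r_\Phi=m_E^T(m_E-m_\pi),\tag{1}
$$

and the PCIL divergence is $D_{cont}(\rho^E\|\rho^\pi)=\sup_\Phi G(\Phi)$. Huang et al. write a maximum. The distinction plays no role, since our upper bound holds for every encoder and our lower bound is met by a specific one.

## 3. Antipodal Encoders

### 3.1. Overview

By Equation 1, a good encoder must separate the two means while keeping $m_E$ large in the direction of the separation. Section 3.2 describes this trade-off for encoders with two values, and Section 3.3 states the resulting theorem.

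### 3.2. Flipping a Single Set

Fix a unit vector $u$. For a measurable set $B$, let $\Phi_B$ equal $-u$ on $B$ and $u$ elsewhere. Its means are $(1-2\mu^E(B))u$ and $(1-2\mu^\pi(B))u$, so

$$
G(\Phi_B)=2\,\bigl(1-2\mu^E(B)\bigr)\bigl(\mu^\pi(B)-\mu^E(B)\bigr).\tag{2}
$$

We therefore want a set with small expert mass and large excess. The set $A=\{\rho^\pi>\rho^E\}$ has excess $D_{TV}$. If we cut it into $k\ge2$ pieces of expert mass at most $1/k$, the piece with the largest excess has gap at least $\frac2k(1-\frac2k)D_{TV}$. Taking $k=4$ gives the constant $1/4$.

### 3.3. Theoretical Analysis

**Theorem 1** (stated by Huang et al., 2023). *For all densities $\rho^E,\rho^\pi$ and every $d\ge1$,*

$$
0.25\,D_{TV}(\rho^E\|\rho^\pi)\le D_{cont}(\rho^E\|\rho^\pi)\le 2\,D_{TV}(\rho^E\|\rho^\pi).
$$

Appendix A contains the complete proof.

## 4. Examples

This section is not needed for the proof. It addresses two questions: (1) Can either constant be improved? (2) What happens when the assumptions on the distributions or the encoder are changed?

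### 4.1. Analysis of the Constants

**The constant 2.** If the two distributions have disjoint supports, then $\mu^E(A)=0$ and $\mu^\pi(A)=1$. Equation 2 gives $G(\Phi_A)=2=2D_{TV}$.

**The constant 0.25.** For $0<\delta<1$, let $\rho^E$ be uniform on $[0,1]$ and $\rho^\pi$ uniform on $[\delta,1]$, so that $D_{TV}=\delta$. Given any encoder, let $w$ be its average over $[0,\delta]$. Then $\|w\|\le1$ and $m_E=\delta w+(1-\delta)m_\pi$, so

$$
G(\Phi)=\frac{\delta}{1-\delta}\,m_E^T(w-m_E)\le\frac{\delta}{1-\delta}\bigl(\|m_E\|-\|m_E\|^2\bigr)\le\frac{\delta}{4(1-\delta)}.
$$

Letting $\delta\to0$ shows that $0.25$ cannot be raised for any $d$.

### 4.2. Ablation of the Assumptions

**Continuous vs. general distributions.** Let $\mu^E,\mu^\pi$ be probability measures on any measurable space, and take densities with respect to $\mu^E+\mu^\pi$. The upper bound and its proof are unchanged. The lower bound needs only a partition of $\mathcal X$ into four measurable sets of expert mass $1/4$.

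Such a partition exists whenever $\mu^E$ is atomless, because every measurable set $C$ then has measurable subsets of each mass in $[0,\mu^E(C)]$ (Sierpiński, 1922). It also exists when $\mu^E$ is uniform on $N$ distinct samples and $4$ divides $N$. In both cases $\mu^\pi$ is arbitrary.

Some such condition is necessary. Let $\mu^E$ be uniform on $\{0,1\}$ and let $\mu^\pi$ be the point mass at $1$. Then $D_{TV}=1/2$, yet every encoder has

$$
G(\Phi)=\tfrac14\bigl(\Phi(0)+\Phi(1)\bigr)^T\bigl(\Phi(0)-\Phi(1)\bigr)=0 .
$$

The theorem would thus be false if $dx$ were allowed to mean counting measure.

**Sphere vs. ball.** If we require only $\|\Phi\|\le1$, both bounds hold for all pairs of probability measures. The upper bound has the same proof. For the lower bound, take $\Phi=(1-\frac12\mathbf 1_A)u$, which is the average of our four flips whenever the partition exists. Then

$$
G(\Phi)=\bigl(1-\tfrac12\mu^E(A)\bigr)\cdot\tfrac12D_{TV}\ge\tfrac14D_{TV}.\tag{3}
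$$

**Measurable vs. continuous encoders.** For $d\ge2$, Theorem 1 also holds with the supremum restricted to continuous encoders. Take $B$ from Appendix A and a unit vector $v\perp u$. Since continuous functions are dense in $L^1(\mu^E+\mu^\pi)$, there are continuous $h_j:\mathcal X\to[0,1]$ converging to $\mathbf 1_B$ almost everywhere for this measure. The maps $(1-2h_j)u+2\sqrt{h_j(1-h_j)}\,v$ are continuous and have unit norm. Their gaps tend to $G(\Phi_B)$ by dominated convergence.

## 5. Related Work

### 5.1. Contrastive Imitation Learning

The statement of Theorem 1, its constants, and the use of the sign of $\rho^E-\rho^\pi$ in its proof come from Huang et al. (2023). They rotate $m_E$ onto the first axis and let $g:\mathcal X\to[-1,1]$ be the first coordinate of the rotated encoder. They then bound the maximum of

$$
\Bigl|\int g\rho^E\,dx\Bigr|\cdot\int g\,(\rho^E-\rho^\pi)\,dx\tag{4}
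$$

from below. This takes two one-parameter families of step functions, according to whether $\mu^E(A)\le1/2$. Our proof has no rotation, auxiliary problem, case split or parameter to tune.

Working with encoders directly also closes a gap. Every encoder yields a function $g$, but the lower bound needs the chosen $g$ to come from an encoder. Any such $g$ satisfies $\int g\rho^E\,dx=\|m_E\|\ge0$, whereas the function chosen in their second case has negative expert mean. Their computation is valid for expression 4 maximized over all measurable $g:\mathcal X\to[-1,1]$. Equation 3 recovers that bound in one line, with $g=1-\frac12\mathbf 1_A$.

Gui et al. (2026, Theorem 1) follow the scalar reduction of PCIL to obtain the same constants for a sum of two reward gaps, each with its own ball-valued encoder. Their inequality follows by applying the ball version in Section 4.2 to each summand.

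### 5.2. Mean Embeddings and Total Variation

Writing a reward gap as an inner product with a difference of feature means is the basis of apprenticeship learning (Abbeel & Ng, 2004). The set $A$ and its $\pm1$ witness are classical, going back to the Hahn decomposition. Our upper bound is the standard comparison between bounded mean embeddings and TV (see Sriperumbudur et al., 2010), and is essentially the last step of Huang et al. without the rotation. What we add is the lower-bound construction, which flips one of four pieces of $A$.

## 6. Conclusion

We proved the equivalence of the PCIL divergence and total variation using one encoder with two antipodal values. The constant $0.25$ comes from a four-way pigeonhole argument, and neither it nor the constant $2$ can be improved. Like the original theorem, the result concerns the reward gap over unrestricted encoders. It would be useful to know how much of the lower bound survives for a fixed architecture trained with a gradient penalty.

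## References

Abbeel, P. and Ng, A. Y. Apprenticeship learning via inverse reinforcement learning. In *ICML*, 2004.

Gui, Y., Banerjee, B., and Doshi, P. ConTraIRL: Factorized contrastive abstractions for transferable IRL. arXiv:2606.03017, 2026.

Ho, J. and Ermon, S. Generative adversarial imitation learning. In *NeurIPS*, 2016.

Huang, J., Yin, Z., Hu, Y., and Gao, Y. Policy contrastive imitation learning. In *ICML*, 2023. arXiv:2307.02829.

Sierpiński, W. Sur les fonctions d'ensemble additives et continues. *Fundamenta Mathematicae*, 3:240–246, 1922.

Sriperumbudur, B. K., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G. R. G. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11:1517–1561, 2010.

## A. Proof

Write $\delta=D_{TV}(\rho^E\|\rho^\pi)$, and recall that $D_{cont}$ is the supremum of $G(\Phi)=m_E^T(m_E-m_\pi)$ over encoders.

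**Theorem 1.** $\quad\delta/4\le D_{cont}(\rho^E\|\rho^\pi)\le2\delta$.

*Proof of Theorem 1.*

**Step 1** (choosing a set). Since $\rho^\pi-\rho^E$ integrates to zero, the set $A=\{\rho^\pi>\rho^E\}$ satisfies $\mu^\pi(A)-\mu^E(A)=\delta$. Under $\rho^E$, the first coordinate of $x$ has a continuous distribution function, so its quartiles cut $\mathcal X$ into four slabs of expert mass $1/4$. The slabs cut $A$ into four pieces whose excesses sum to $\delta$. Hence one piece $B$ satisfies

$$
\mu^E(B)\le\tfrac14,\qquad \mu^\pi(B)-\mu^E(B)\ge\tfrac\delta4 .
$$

**Step 2** (lower bound). Fix a unit vector $u$, and let $\Phi=-u$ on $B$ and $\Phi=u$ elsewhere. Then $m_E=(1-2\mu^E(B))u$ and $m_\pi=(1-2\mu^\pi(B))u$, so

$$
G(\Phi)=\bigl(1-2\mu^E(B)\bigr)\cdot2\bigl(\mu^\pi(B)-\mu^E(B)\bigr)\ge\frac12\cdot\frac\delta2=\frac\delta4 .
$$

**Step 3** (upper bound). Every encoder has $\|m_E\|\le1$, so

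$$
G(\Phi)\le\|m_E-m_\pi\|\le\int_{\mathcal X}\|\Phi(x)\|\,|\rho^E(x)-\rho^\pi(x)|\,dx\le2\delta .\qquad\blacksquare
$$
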